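# The Limits of Lifted Cover Cuts for the Semi-Continuous Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the semi-continuous cover inequalities of de Farias and Zhao approximate a single demand constraint of the unit commitment problem, under nonnegative linear output costs. When every minimum output is positive and at most $\rho\le 1$ times the capacity, the worst-case gap is exactly $\max\{4/(4-\rho),2\rho\}$. This value does not change after adding every inequality obtained from a cover, or from the knapsack constraint, by exact sequential lifting, in any order and from any feasible fixed values. For general bounded semi-continuous knapsack sets with $n$ variables, written in covering form, the gap of all these inequalities can be $\Omega(n)$, even with only two semi-continuous variables. An explicit variant of the cover inequalities has gap at most 4 on all such sets. Finally, we show that exact sequential lifting of a simple cover inequality is NP-hard, which answers a question of de Farias and Zhao.

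**Keywords:** semi-continuous variables, cover inequalities, sequential lifting, integrality gap, computational complexity, unit commitment problem

## 1 Introduction

Let $N=\{1,\dots,n\}$, and let $S$ consist of the points $x\in\Re^n$ with

$$\sum_{j\in N}a_jx_j\le b \tag{1}$$

and

$$x_j\in[0,p_j]\cup[l_j,u_j]\quad\forall j\in N, \tag{2}$$

where $a_j>0$ and $0\le p_j\le l_j\le u_j<\infty$. This is the bounded *semi-continuous knapsack set*. The substitution $y_j=a_j(u_j-x_j)$ maps $S$ onto the set $Y$ given by

$$\sum_{j\in N}y_j\ge d \tag{3}$$

and

$$y_j\in[0,e_j]\cup[q_j,Q_j]\quad\forall j\in N, \tag{4}$$

where $e_j=a_j(u_j-l_j)$, $q_j=a_j(u_j-p_j)$, $Q_j=a_ju_j$, and $d=\sum_{j\in N}Q_j-b$. The variable $y_j$ is *semi-continuous* if $e_j<q_j$, and *continuous* otherwise.

For $\rho\in(0,1]$, we call $Y$ a *$\rho$-set* if

$$e_j=0<q_j\le\rho Q_j\quad\forall j\in N.$$

These sets model a demand constraint in unit commitment: generator $j$ is either off or produces between its minimum output $q_j$ and its capacity $Q_j$.

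De Farias and Zhao [6] introduced cover inequalities for $S$ and developed sequential lifting to strengthen them. They found that the unlifted inequalities already reduce solution times on unit commitment instances. They left open the complexity of exact lifting and the choice of values at which to fix variables, and they proposed lifting strategies as a subject for further work. We ask how much the unlifted cuts leave to be gained, how much of it lifting can recover, and at what computational cost.

We measure strength as in Goemans [8]. The *gap* of a polytope $R$ with $Y\subseteq R\subseteq\Re^n_+$ is the infimum of the numbers $\gamma\ge1$ for which

$$\min\{cy:y\in Y\}\le\gamma\min\{cy:y\in R\}\quad\forall c\ge0.$$

So, when the gap is $\gamma$, every valid inequality $\alpha y\ge\beta$ with $\alpha\geq0$ holds on $R$ with right-hand side $\beta/\gamma$. Our main result is that, over all $\rho$-sets, the worst-case gap of the cover inequalities is

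$$\gamma(\rho)=\max\left\{\frac4{4-\rho},\,2\rho\right\},$$

both with and without exact sequential lifting. For example, when no minimum output exceeds half the capacity, the unlifted cuts are within a factor $8/7$ of the convex hull. No choice of covers, fixed values, and lifting orders guarantees a smaller factor. These statements concern one knapsack row and costs that are linear in $y$.

For the 0-1 minimum knapsack problem, Carr et al. [4] showed that knapsack cover inequalities have gap 2, and Carnes and Shmoys [3] gave a primal-dual proof of the upper bound. Fielbaum et al. [7] extended the factor 2 to arbitrary nondecreasing costs, and hence to single-period unit commitment, using one variable per unit of output. The bound $\gamma(\rho)$ holds in the original variables and is below 2 for every $\rho<1$. Balas and Zemel [1] showed that sequential lifting of minimal covers can miss facets of 0-1 knapsack polytopes. Our lower bound shows that, for $\rho$-sets, the inequalities it misses account for the entire worst-case gap.

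Regarding complexity, Zemel [9] showed that a minimal 0-1 cover inequality can be lifted exactly in time $O(n^2)$ when the other variables are fixed at 0. Chen and Dai [5] proved NP-hardness when some are fixed at 0 and others at 1. We show that for semi-continuous variables either kind of fixing alone gives an NP-hard problem.

We write $v(T)=\sum_{j\in T}v_j$ and $(t)^+=\max\{0,t\}$, and we assume that $0<d\le Q(N)$. A *tight point* of a valid inequality is a point of $Y$ that satisfies it at equality. Results of [6] are numbered as in its June 2011 version.

In Section 2 we define the inequalities and give a necessary condition for an inequality to arise by sequential lifting. In Section 3 we prove the upper bound $\gamma(\rho)$ for unlifted covers. In Section 4 we prove the matching lower bound for all lifted inequalities. In Section 5 we turn to general sets $Y$, where lifted inequalities can have gap $\Omega(n)$, and we give a family with gap at most 4. In Section 6 we prove the two hardness results. In Section 7 we list open questions.

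## 2 Covers and Lifting

In this section we define the two relaxations that we compare, and we collect the properties of lifting that the lower bounds use.

Let $\emptyset\ne C\subseteq N$. Fix each $y_j$, $j\in N-C$, at a value $\bar y_j$ that satisfies (4). Let $\bar d=d-\bar y(N-C)$, and for $T\supseteq C$ let

$$Y_T=\{y\in Y:y_j=\bar y_j\ \forall j\in N-T\}.$$

**Definition 1** *The set $C$ is a cover if its variables are semi-continuous and $\Delta=\bar d-e(C)>0$. A cover is simple if $q_j\ge\bar d$ $\forall j\in C$.* □

This is Definition 1 of [6] in the variables $y$. By [6, Proposition 14], the *cover inequality*

$$\sum_{j\in C}\frac{y_j}{\max\{q_j,\Delta\}}\ge1 \tag{5}$$

is valid for $Y_C$. If $\bar y_j=Q_j$ $\forall j\in N-C$, then (5) is valid for $Y$, and we call it *unlifted*. We denote by $R_{\rm cov}$ the set of points $0\le y\le Q$ that satisfy (3) and all unlifted cover inequalities.

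Suppose now that $\bar d>0$ and $Y_C\ne\emptyset$. A *seed* is an inequality $\sum_{j\in C}w_jy_j\ge\beta_0$ of one of two kinds:

- a *cover seed*, where $C$ is a cover and $w_j=1/\max\{q_j,\Delta\}$;
- a *knapsack seed*, where $w_j=1/\bar d$.

In both cases $\beta_0\ge1$ is the minimum of the left-hand side over $Y_C$. Starting with $T=C$, suppose that

$$\sum_{j\in C}w_jy_j+\sum_{j\in T-C}w_j(y_j-\bar y_j)\ge\beta_0 \tag{6}$$

is valid for $Y_T$, and let $i\in N-T$. The values $w_i$ for which (6), with $T\cup\{i\}$ in place of $T$, is valid for $Y_{T\cup\{i\}}$ form a closed interval, possibly empty or unbounded. *Exact lifting* chooses $w_i$ as a finite endpoint of this interval.

**Definition 2** *A lifted inequality is one obtained from a seed by exactly lifting all variables of $N-C$, one at a time. The set $R_{\rm lift}$ consists of the points of $R_{\rm cov}$ that satisfy every lifted inequality.* □

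We define the gap of the compact convex set $R_{\rm lift}$ as we did for polytopes. Definition 2 places no restriction on the cover or the order, and the values $\bar y_j$ need not be bounds. Note that variables are fixed in $Y$, not in $\mathrm{conv}(Y)$. The two conventions agree when the fixed values are bounds.

**Lemma 1** *A lifted inequality can be scaled to the form $\alpha y\ge1$, where $\alpha\ge0$ and, for some $\beta\ge1$, $\alpha_j=w_j/\beta$ $\forall j\in C$. It has a tight point $y^0\in Y_C$. For each $i\in N-C$ it has a tight point $y^i$ with $y^i_i\ne\bar y_i$ and with $y^i_j=\bar y_j$ for all $j$ lifted after $i$.*

**Proof** Take for $y^0$ a point of $Y_C$ at which the seed holds at equality.

The set $Y_{T\cup\{i\}}$ is a finite union of polytopes, so validity needs to be checked only at finitely many vertices. Those with $y_i=\bar y_i$ lie in $Y_T$ and do not restrict $w_i$. Hence a finite endpoint of the interval gives equality at a vertex $y^i$ with $y^i_i\ne\bar y_i$. The terms added later vanish at this point.

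One of $y^0,y^i$ has its $i$th component below $Q_i$. Raising that component to $Q_i$ keeps the point in $Y$, so $w_i\ge0$. Now divide by $\beta=\beta_0+\sum_{j\in N-C}w_j\bar y_j\ge1$. □

The next lemma says that lifting one variable at a time cannot introduce a group of variables that must be used together.

**Lemma 2** *Consider a lifted inequality and a nonempty set $H$ with $Q_j=1$ $\forall j\in H$. Suppose that, for some $\mu\ge2$, every tight point has $y(H)\in\{0,\mu\}$. Then $H\cap C\ne\emptyset$.*

**Proof** Otherwise, let $i$ be the first member of $H$ to be lifted. The points $y^0$ and $y^i$ agree on $H-\{i\}$ and differ at $i$. Thus $0<|y^0(H)-y^i(H)|\le1$, a contradiction. □

## 3 The Strength of Cover Inequalities

In this section we bound the gap of $R_{\rm cov}$ for $\rho$-sets. We construct a dual solution by the greedy method of Carnes and Shmoys [3]. The improvement over the factor 2 comes from comparing it with a convex combination of two feasible points.

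**Theorem 1** *For every $\rho$-set, the gap of $R_{\rm cov}$ is at most $\gamma(\rho)$.*

**Proof** Let $c\ge0$. We renumber the variables as we go and maintain a residual cost vector, initially $c$. At step $i=1,2,\dots$, let

$$\Delta_i=d-\sum_{j<i}Q_j>0\qquad\text{and}\qquad L_i(y)=\sum_{j\ge i}\frac{y_j}{\max\{q_j,\Delta_i\}}.$$

Then $L_i(y)\ge1$ is an unlifted cover inequality. Subtract from the residual cost the largest multiple $t_i\ge0$ of $L_i$ that keeps it nonnegative. Give the number $i$ to an index $j\ge i$ whose residual cost is now 0. Stop if $Q_i\ge\Delta_i$.

Since $Q(N)\ge d$, the procedure stops at some step $k$. We have $cy\ge\sum_it_i$ on $R_{\rm cov}$, and $cy=\sum_it_iL_i(y)$ whenever $y$ is supported on $\{1,\dots,k\}$. It therefore suffices to find a convex combination of points of $Y$, all with such support, at which $L_i\le\gamma(\rho)$ for $i=1,\dots,k$.

For $i\le j<k$ we have $q_j\le Q_j<\Delta_j\le\Delta_i$. So, on points with this support,

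$$L_i(y)=\frac1{\Delta_i}\sum_{j=i}^{k-1}y_j+\frac{y_k}{\max\{q_k,\Delta_i\}}. \tag{7}$$

If $q_k\le\Delta_k$, take $y_j=Q_j$ for $j<k$ and $y_k=\Delta_k$. If $q_k\ge\Delta_1$, take $y_k=q_k$ and all other components 0. In both cases $y\in Y$ and every $L_i(y)$ equals 1.

In the remaining case $\Delta_{s+1}\le q_k<\Delta_s$ for some $s<k$. Rescale the outputs so that $\Delta_s=1$, and put $\theta=q_k$ and $\eta=1-\theta$. Then

$$0<\eta\le Q_s<1\qquad\text{and}\qquad q_s<\rho.$$

Let $\hat y(\xi,\zeta)$ have components $Q_j$ for $j<s$, $\xi$ at $s$, $\zeta$ at $k$, and 0 elsewhere. It satisfies (3) when $\xi+\zeta\ge1$, and then (7) gives

$$L_i=1+\frac{\xi+\zeta-1}{\Delta_i}\le\xi+\zeta\quad(i\le s),\qquad L_i=\frac\zeta\theta\quad(i>s). \tag{8}$$

If $q_s\le\eta$, then $\hat y(\eta,\theta)\in Y$ and every $L_i$ equals 1. So assume that $\eta<q_s<\rho$. The point $y'=\hat y(q_s,\theta)$ belongs to $Y$, and

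$$L_i(y')\le\rho+\theta=1+(\rho-\eta)\quad(i\le s),\qquad L_i(y')=1\quad(i>s).$$

If $\theta\le\rho$, these values are at most $\gamma(\rho)$.

Finally, if $\theta>\rho$, then $Q_k\ge\theta/\rho>1$, so $y''=\hat y(0,1)\in Y$. By (8),

$$L_i(y'')=1\quad(i\le s),\qquad L_i(y'')=1+\frac\eta{1-\eta}\quad(i>s).$$

Define $E>0$ by

$$\frac1E=\frac1{\rho-\eta}+\frac{1-\eta}\eta=\frac1{\rho-\eta}+\frac1\eta-1\ge\frac4\rho-1.$$

Give $y'$ the weight $E/(\rho-\eta)$ and $y''$ the weight $E(1-\eta)/\eta$. These weights sum to 1, and at the resulting point every $L_i$ is at most $1+E\le4/(4-\rho)$. □

**Example 1** Let $d=100$, $y_1\in\{0\}\cup[48,96]$, and $y_2\in\{0\}\cup[76,152]$, so that $\rho=1/2$. The unlifted cover inequalities are $y_1+y_2\ge100$ and $y_2\ge76$. The minimum of $y_1+2y_2$ is 200 over $Y$ and 176 over $R_{\rm cov}$. The ratio $25/22$ is close to $\gamma(1/2)=8/7$. Here lifting closes the gap: fixing $y_1=0$ and lifting $y_2\ge100$ gives $y_1+2y_2\ge200$. □

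## 4 The Strength of Lifted Inequalities

In this section we show that Theorem 1 is best possible, even for $R_{\rm lift}$. We add many small generators to instances like Example 1. The inequality that closes the gap then needs these generators as a group. Lemma 2 forces one of them into the seed, and we show that such a seed cannot produce the right coefficients for the large generators.

Let $0<\delta<1$, let $m\ge8/\delta^2$ be an integer, and put $\tau=\delta/(4m)$. We consider $\rho$-sets in which $N$ is partitioned into a set $G$ of *main* variables and a set $F$ of $2m$ *fillers*. Each filler has $q_j=\rho$ and $Q_j=1$. We require:

**Assumption 1** every $j\in G$ is either *short*, with $Q_j=d-m$, or *long*, with $Q_j\ge d$;

**Assumption 2** $1/\tau\le q_j\le d-2m-1/\tau$ $\forall j\in G$, and $q_i+q_j>d$ for distinct $i,j\in G$;

**Assumption 3** there is a vector $v\in\Re^G_+$ with $v(G)=d$ and $(1+\delta)v_j\le Q_j$ $\forall j\in G$, such that $\sum_{j\in G-\{i\}}v_j/q_j\ge1$ for every short $i$.

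**Proposition 1** *Under Assumptions 1–3, $R_{\rm lift}$ contains the point $y^*$ given by*

$$y_j^*=\begin{cases}(1+\delta)v_j&\text{if }j\in G\\ \delta/2&\text{if }j\in F.\end{cases}$$

**Proof** The point satisfies (3) and the bounds. Consider an unlifted cover inequality. Since $\Delta=d-Q(N-C)>0$, the set $G-C$ is empty or consists of one short index. In the first case all denominators in (5) for main variables are at most $d$. In the second case $\Delta\le m\le q_j$ $\forall j\in G$. In both cases Assumption 3 shows that $y^*$ satisfies (5). So $y^*\in R_{\rm cov}$.

Suppose that a lifted inequality $\alpha y\ge1$, scaled as in Lemma 1, has $\alpha y^*<1$.

*Step 1: the coefficients.* If $i$ is long, then $y_i=d$ alone is feasible, so $\alpha_id\ge1$. Suppose that $i$ is short and $\alpha_i=0$. For each $j\in G-\{i\}$, the point with $y_i=q_i$, $y_j=q_j$, and all else 0 gives $\alpha_jq_j\ge1$. Assumption 3 then yields $\alpha y^*\ge1$, which is false. Thus

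$$\alpha_i>0\quad\forall i\in G. \tag{9}$$

Since $v(G)=d$, some $s\in G$ has $\alpha_sd<1/(1+\delta)\le1-\delta/2$, and this $s$ must be short. Setting $y_s=d-m$ and any $m$ fillers to 1 gives a point of $Y$. Hence the $m$ smallest filler coefficients sum to more than $\delta/2$. On the other hand, $\alpha(F)<2/\delta$ and $|F|=2m$, so each of them is less than $2/(\delta m)\le\delta/4$.

Let $H=\{j\in F:\alpha_j>\tau\}$. If $|F-H|\ge m-1$, that sum would be at most $(m-1)\tau+\delta/4<\delta/2$. So

$$\mu=m-|F-H|\ge2.$$

*Step 2: the tight points.* Let $y$ be tight. Some main variable is positive, because $2m<d$. Also,

$$j\in G\text{ and }y_j>0\ \Rightarrow\ \alpha_j\le1/q_j\le\tau. \tag{10}$$

We claim that:

(a) if exactly one main variable $y_i$ is positive and $i$ is short, then $y_i=Q_i$ and $y(H)=\mu$;

(b) otherwise $y(H)=0$.

For (a), minimize $\alpha y$ subject to (3), with $y_i\in[0,Q_i]$, the fillers in $[0,1]$, and the other main variables at 0. Among the free variables, those with coefficient at most $\tau$ have total capacity $d-\mu$. So every optimal solution sets them to capacity and has $y(H)=\mu$. One optimal solution has all fillers at 0 or 1 and therefore belongs to $Y$. The optimal value is thus at least 1, and our tight point is optimal.

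For (b), the positive main variables have total capacity at least $d$. Set the variables of $H$ to 0, and restore (3) by raising those main variables by at most $y(H)$ in total. If $y(H)>0$, then by (10) this strictly decreases $\alpha y$, contradicting validity.

*Step 3: the seed.* By Lemma 2 there is an index $h\in H\cap C$. All fillers in $C$ have the same coefficient, so $F\cap C\subseteq H$. For either kind of seed, $\tau<\alpha_h\le w_h\le1/\bar d$, and so $\bar d<1/\tau$. It follows that

$$d-2m-1/\tau<\bar y(G-C)<d.$$

By Assumption 2, exactly one $i\in G-C$ has $\bar y_i>0$, and $\bar y_i>q_i$. Moreover,

$$\text{no tight point has }y_i=\bar y_i\text{ and }y_j>0\text{ for some }j\in G-\{i\}. \tag{11}$$

Indeed, lowering $y_i$ to $q_i$ would keep such a point in $Y$ and, by (9), would violate the inequality. (The same perturbation underlies [6, Propositions 9 and 10].)

We show that every $j\in G-\{i\}$ has $y_j^0=y_j^i=0$, where $y^0$ and $y^i$ are the points of Lemma 1.

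- Suppose that $j\notin C$, so that $\bar y_j=0$. If $j$ were lifted before $i$, then $y^j$ would contradict (11). So $j$ is lifted after $i$, and the claim holds.
- Suppose that $j\in C$ and the seed is a cover seed. Since $q_j>\bar d$, the point with $y_j=q_j$, the rest of $C$ at 0, and the other variables at $\bar y$ belongs to $Y_C$. The left-hand side of the seed equals 1 there. So $\beta_0=1$ and the point is tight, contradicting (11).
- Suppose that $j\in C$ and the seed is a knapsack seed. Then $\alpha_j=\alpha_h>\tau$, and the claim follows from (10).

Thus $y_i$ is the only positive main variable at both $y^0$ and $y^i$. If $i$ is short, (a) gives $y^0_i=y^i_i=Q_i$, contrary to Lemma 1. If $i$ is long, (b) gives $y^0(H)=0$. Then $y^0(C)=0$, contrary to $\bar d>0$. □

**Theorem 2** *Let $\rho\in(0,1]$. Over all $\rho$-sets, the supremum of the gap of $R_{\rm cov}$ and the supremum of the gap of $R_{\rm lift}$ are both equal to $\gamma(\rho)$.*

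**Proof** By Theorem 1, we need only the lower bound for $R_{\rm lift}$. We may assume that $\rho<1$, since every $\rho$-set is a 1-set and $\gamma$ is continuous.

We use two families of instances. In each, we fix $\delta$ and $m$, take $d$ sufficiently large, and give every filler the cost $1/m$. Every point of $Y$ has a positive main variable. If it has only one, and that one is short, then $y(F)\ge m$ and the point costs at least 1.

First, let $G=\{1,2\}$ with the following data.

| $j$ | $q_j$ | $Q_j$ | $v_j$ | $c_j$ |
|---|---|---|---|---|
| 1 | $\rho(d-m)$ | $d-m$ | $\rho d/2$ | $1/(2d)$ |
| 2 | $(1-\rho/2)d$ | $2d/\rho$ | $(1-\rho/2)d$ | $1/d$ |

This is a $\rho$-set, and Assumptions 1–3 hold for large $d$. A point of $Y$ with $y_1=0$ costs at least 1, since all other unit costs are at least $1/d$. A point with $y_1,y_2>0$ costs at least $c_1q_1+c_2q_2\ge1-m/d$. By Proposition 1, the gap of $R_{\rm lift}$ is at least

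$$\frac{1-m/d}{cy^*}=\frac{1-m/d}{(1+\delta)(1-\rho/4)+\delta}.$$

Letting $d\to\infty$ and then $\delta\to0$ gives $4/(4-\rho)$.

The bound $2\rho$ matters only when $\rho>1/2$. For it we adapt the instance of Carr et al. [4]. Let $G$ consist of $g=\lceil1/(1-\rho)\rceil\ge3$ short variables, each with

$$q_j=\rho(d-m),\qquad v_j=d/g,\qquad c_j=1/(2\rho d).$$

Assumptions 1–3 hold for large $d$, because $1/2<\rho\le1-1/g$. A point with two positive main variables costs at least $1-m/d$, while $cy^*=(1+\delta)/(2\rho)+\delta$. The same limits give $2\rho$. □

The two terms of $\gamma(\rho)$ are equal at $\rho=2-\sqrt2$. For $\rho=1$, Theorem 2 concerns the class of all 1-sets. It does not assert that the lifted gap is 2 for 0-1 knapsack sets.

## 5 General Semi-Continuous Variables

In this section we allow $e_j>0$ and continuous variables. With one semi-continuous variable, the convex hull is given by the trivial inequalities and a family obtained by lifting the knapsack constraint [6, Proposition 12 and Theorem 1]. We show that with two, lifted inequalities do not give even a constant gap. We then give inequalities that do.

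**Theorem 3** *For every integer $m\ge4$ there is a set $Y$ with two semi-continuous variables and $2m$ continuous variables for which $R_{\rm lift}$ has gap at least $m/12$.*

**Proof** Let $d=m+2$ and $y_1,y_2\in[0,1]\cup[m^2,2m^2]$. Let $y_j\in[0,1]$ be continuous for the $2m$ indices $j\in F=N-\{1,2\}$. Take $c_1=c_2=1/m^2$ and $c_j=1/m$ on $F$. A point of $Y$ has $\max\{y_1,y_2\}\ge m^2$ or $y(F)\ge m$, so it costs at least 1.

Let $y^*_1=y^*_2=4m$ and $y^*_j=2/m$ on $F$. Then $cy^*=12/m$. There are no unlifted cover inequalities, since $Q(F)\ge d$, and so $y^*\in R_{\rm cov}$. Suppose that $y^*$ violates a lifted inequality $\alpha y\ge1$.

Put $\tau=1/(4m)$ and $H=\{j\in F:\alpha_j>\tau\}$. We have $\alpha_1+\alpha_2<\tau$ and $\alpha(F)<m/2$. So the $m$ smallest coefficients on $F$ are each less than $1/2$. Their sum exceeds $1-\tau$, since setting those variables, $y_1$, and $y_2$ to 1 gives a point of $Y$. As $(m-1)\tau+1/2<1-\tau$, we obtain $\mu=m-|F-H|\ge2$.

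A tight point with $\max\{y_1,y_2\}\ge m^2$ has $y(H)=0$, because the variables of $H$ can be set to 0 there. Any other tight point minimizes $\alpha y$ over $\{y\in[0,1]^n:y(N)\ge m+2\}\subseteq Y$. It therefore has $y_1=y_2=1$ and $y(H)=\mu$.

By Lemma 2, $C$ meets $H$. Covers contain no continuous variables, so the seed is a knapsack seed, and $C\subseteq H$. Then $y^0(H)\ge\bar d>0$, which gives $\bar y_1=\bar y_2=1$.

Say that $y_1$ is lifted before $y_2$. The tight point $y^1$ has $y^1_1\ne1$ and $y^1_2=1$, so $y^1_1\ge m^2$. Its second component can be lowered to 0, and hence $\alpha_2=0$. But $y_2=m^2$ alone is feasible, so $\alpha_2>0$, a contradiction. □

The instance of Theorem 3 needs an inequality that uses the gaps of some variables and treats the others as continuous. Such inequalities can be written down directly, and the rounding argument of Carr et al. [4] extends to them.

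**Proposition 2** *Let $A,B\subseteq N$ be disjoint, with the variables of $B$ semi-continuous and $\Delta=d-Q(A)-e(B)>0$. Then*

$$\sum_{j\in B}\frac{y_j}{q_j}+\sum_{j\in N-(A\cup B)}\frac{y_j}\Delta\ge1 \tag{12}$$

*is valid for $Y$. The relaxation given by $0\le y\le Q$ and all inequalities (12) has gap at most 4.*

**Proof** A point of $Y$ either has $y_j\ge q_j$ for some $j\in B$, or has $y(A\cup B)\le Q(A)+e(B)$. In both cases (12) holds.

Let $y^*$ belong to the relaxation, $c\ge0$, and $t>cy^*$. Let $B^*$ index the semi-continuous variables with $c_jq_j\ge2t$, so that $\sum_{j\in B^*}y^*_j/q_j<1/2$. Put $\kappa_j=e_j$ for $j\in B^*$ and $\kappa_j=Q_j$ otherwise, and let $J=\{j:2y^*_j\ge\kappa_j\}$.

If $\kappa(J)<d$, then (12) with $A=J-B^*$ and $B=J\cap B^*$ gives $2y^*(N-J)\ge d-\kappa(J)$. So, in any case, the vector with components $\min\{2y_j^*,\kappa_j\}$ satisfies (3). Consequently,

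$$\min\{cy:y(N)\ge d,\ 0\le y\le\kappa\}\le2t.$$

An optimal vertex has at most one component strictly between its bounds. If that component violates (4), its index $j$ is not in $B^*$, and raising it to $q_j$ costs less than $2t$. So $Y$ has a point of cost at most $4t$. Now let $t$ decrease to $cy^*$. □

**Example 2** For the set of Theorem 3, the choice $A=\emptyset$, $B=\{1,2\}$ gives $(y_1+y_2)/m^2+y(F)/m\ge1$. This closes the gap for the objective function used there. □

## 6 The Complexity of Exact Lifting

In this section we show that exact lifting is NP-hard already for simple covers. We first treat the case for which [6, Section 3] details an approximate procedure: the lifted variable $x_n$ is fixed at 0 and has $p_n=0<l_n<u_n$. All variables will be semi-continuous in the classical sense of Beale [2]. We then treat $\rho$-sets.

**Theorem 4** *Computing the exact lifting coefficient of $x_n$, fixed at 0, in the inequality of a simple cover $C=N-\{n\}$ is NP-hard. This holds even when $a_j=1$ and $p_j=0<l_j<u_j$ $\forall j\in N$.*

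**Proof** Let $s_1,\dots,s_k$ be positive integers with sum $\sigma$, and let $h,t$ be integers with $2\le h<k$ and $1\le t\le\sigma$. It is NP-complete to decide whether some $I$ with $|I|=h$ has $s(I)=t$. (Given a Subset Sum instance with $h$ numbers, append $h$ zeros, add 1 to every number, and add $h$ to the target.)

Let $n=k+1$, $U=4\sigma^2$, $b=(k-1)U+\sigma$, and

$$[l_j,u_j]=[U-s_j,\ U+s_j]\quad\forall j\in C,\qquad[l_n,u_n]=[(h-1)U+2\sigma-t,\ hU].$$

Then $l(C)>b$ and $u(C)-u_j\le b$ $\forall j\in C$, so $C$ is a simple cover. Its inequality is $\nu(x)\ge0$, where $\nu(x)=k-1-\sum_{j\in C}x_j/u_j$. The lifting coefficient is

$$\alpha_n=\min\{\nu(x)/x_n:x\in S,\ x_n>0\}.$$

We show that the required set exists iff $U\alpha_n\le1-t/l_n$.

Let $x$ satisfy (2). Put $I=\{j\in C:x_j=0\}$ and $v=\sum_{j\in C-I}(u_j-x_j)$, so that $0\le v\le2(\sigma-s(I))$. Constraint (1) reads

$$x_n\le(|I|-1)U+s(I)+v. \tag{13}$$

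We have $\nu(x)=|I|-1+\sum_{j\in C-I}(u_j-x_j)/u_j$. Since $1-\sigma/U\le U/u_j\le1$ and $v\sigma/U\le1/2$,

$$(|I|-1)U+v-\tfrac12\le U\nu(x)\le(|I|-1)U+v. \tag{14}$$

Suppose that $|I|=h$ and $s(I)=t$. Set $x_j=0$ on $I$ and $x_j=l_j$ on $N-I$. Then (13) holds at equality, and (14) gives $U\nu(x)\le l_n-t$. So $U\alpha_n\le1-t/l_n$.

Now suppose that no such set exists, and let $x\in S$ have $x_n>0$. From $x_n\ge l_n$ and (13),

$$(h-|I|)U+s(I)\le t,$$

so $|I|\ge h$. If $|I|>h$, then $U\nu(x)\ge hU\ge x_n$. If $|I|=h$, then $s(I)\le t-1$, and (13) and (14) give $U\nu(x)\ge x_n-t+1/2$. In both cases $U\nu(x)/x_n\ge1-(t-1/2)/l_n$. □

The intervals of the cover variables in Theorem 4 are narrow. The next result shows that hardness persists when every minimum output is an arbitrarily small fraction of the capacity. Here the variables are fixed at $y_j=0$, that is, at $x_j=u_j$.

**Theorem 5** *Fix $\rho\in(0,1]$. Given a $\rho$-set, a simple cover with all other variables fixed at $y_j=0$, and a lifting order, it is NP-hard to compute the lifted inequality. This holds even when $|C|=1$.*

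**Proof** Consider a Subset Sum instance with positive integers $s_1,\dots,s_k$ of sum $\sigma$ and target $1\le t\le\sigma$. We encode it in $2k$ small variables $z_j$. Each is preceded in the lifting order by a large variable $g_j$ that determines its coefficient. One more large variable reads off the answer.

*Step 1: the small variables.* Let $d=1$, $K=\lceil2/\rho\rceil$, $M=8K+\sigma$, and $W_i=M^{i-k-1}$ for $0\le i\le k+1$. For $1\le i\le k$, *level* $i$ consists of $z_{2i-1}$ and $z_{2i}$. Both have capacity $KW_i$. Their minimum outputs $q_j$, and numbers $f_j$, are given by

$$q_{2i-1}=W_i,\quad f_{2i-1}=W_i^2,\qquad q_{2i}=W_i+s_iW_0,\quad f_{2i}=W_i^2+s_iW_0^2.$$

Put $\alpha_j=f_j/q_j$. On level $i$ we have $q_j\le2W_i\le\rho KW_i$ and $W_i/2\le\alpha_j\le W_i$. Also $f_1<\dots<f_{2k}<1/2$. For $1\le i\le k+1$, the levels below $i$ have total capacity at most

$$4KW_i/M\le W_i/2. \tag{15}$$

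Let $Z$ be the set of vectors $z$ that satisfy these semi-continuous constraints. Write $|z|=\sum_jz_j$ and

$$\varphi(z)=\frac{1-\alpha z}{1-|z|}.$$

On the box given by the capacities, $|z|\le1/2$ and $\varphi\ge1$. The function $\varphi$ is nondecreasing there, since its $j$th partial derivative is $(\varphi(z)-\alpha_j)/(1-|z|)$.

For each $j$ we construct $z^j\in Z$, supported on indices below $j$, such that

$$0\le f_j-\alpha z^j\le q_j-|z^j| \tag{16}$$

and

$$\varphi(z)\le\varphi(z^j)\quad\text{for all }z\in Z\text{ supported on indices below }j\text{ with }\alpha z\le f_j. \tag{17}$$

For $j=2i-1$, set all levels below $i$ to capacity. Then (16) follows from (15), and (17) from monotonicity.

For $j=2i$, let the only nonzero component be $z^j_{j-1}=f_j/W_i\in[W_i,q_j]$. Then $\alpha z^j=f_j$ and (16) holds. Consider a point $z$ as in (17). If $z_{j-1}>0$, no other component is positive, because $f_j-f_{j-1}<f_1$. So $z\le z^j$. If $z_{j-1}=0$, then (15) gives

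$$\varphi(z)\le\frac1{1-W_i/2}\le1+W_i=\frac{1-W_i^2}{1-W_i}\le\varphi(z^j).$$

This proves (17).

*Step 2: the large variables.* Put

$$\lambda_j=\varphi(z^j),\qquad D=\sum_{i=1}^kW_i+tW_0,\qquad\Phi=\sum_{i=1}^kW_i^2+tW_0^2,$$

and note that $\Phi<D<1/2$. The variables $g_0,\dots,g_{2k+1}$ have capacity $K$ and minimum outputs

$$r_0=1,\qquad r_j=\frac{1-f_j}{\lambda_j}\quad(1\le j\le2k),\qquad r_{2k+1}=1-D.$$

This defines a $\rho$-set in polynomial time. With all other variables at 0, the variable $g_0$ forms a simple cover, with inequality $g_0\ge1$. We lift in the order $g_1,z_1,\dots,g_{2k},z_{2k},g_{2k+1}$. We claim that before the last step the inequality is

$$g_0+\sum_{j=1}^{2k}(\lambda_jg_j+\alpha_jz_j)\ge1. \tag{18}$$

First, (18) is valid when $g_{2k+1}=0$. Some $g_j$ is positive, since $|z|\le1/2$, and the case $j=0$ is clear. For $j\ge1$ we have $\lambda_jg_j\ge1-f_j$, so we may assume that $\alpha z<f_j$. Then $z$ is supported on indices below $j$. If a second large variable is positive, each of the two contributes at least $1/2$. Otherwise $g_j\ge1-|z|$, and (17) gives $\lambda_jg_j\ge1-\alpha z$.

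Second, each coefficient is the smallest possible at its turn. For $g_j$, this is shown by the tight point with $z=z^j$ and

$$g_j=1-|z^j|=(1-\alpha z^j)/\lambda_j\in[r_j,1].$$

For $z_j$, it is shown by the tight point with $z_j=q_j$ and $g_j=r_j$. The latter satisfies (3), because by (16)

$$r_j=1-|z^j|-(f_j-\alpha z^j)/\lambda_j\ge1-q_j.$$

In both points all unspecified components are 0. The claim follows by induction along the order.

*Step 3: the last coefficient.* Let $\Lambda$ be the left-hand side of (18). The last coefficient $\lambda$ is the maximum of $(1-\Lambda)/g_{2k+1}$ over the feasible points with $g_{2k+1}>0$. Put $\lambda^*=(1-\Phi)/(1-D)>1$. We show that $\lambda\ge\lambda^*$ iff some $I$ has $s(I)=t$.

Given such an $I$, set $z_{2i}=q_{2i}$ for $i\in I$, $z_{2i-1}=q_{2i-1}$ for $i\notin I$, $g_{2k+1}=1-D$, and all else to 0. Then $|z|=D$ and $\alpha z=\Phi$, so the ratio is $\lambda^*$.

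Conversely, consider a point with ratio at least $\lambda^*$. No other large variable is positive, since otherwise the ratio would be less than 1. So $g_{2k+1}\ge1-D+\xi$, where $\xi=(D-|z|)^+$. Hence

$$\alpha z+\xi\le\Phi\qquad\text{and}\qquad|z|+\xi\ge D. \tag{19}$$

We prove, for $i=k,\dots,1$, that level $i$ has exactly one positive variable. Suppose that this holds for the levels above $i$. Let $E_i$ be $\xi$ plus the total amount by which their positive variables exceed their minimum outputs. By (19),

$$\frac{W_{i+1}}2E_i+\sum_{j\le2i}\alpha_jz_j\le\Phi-\sum_{h=i+1}^kW_h^2<2W_i^2.$$

So level $i$ has at most one positive variable, and $E_i<4W_i/M$. If it had none, (15) would give

$$|z|+\xi\le\sum_{h=i+1}^kW_h+\sigma W_0+\frac{(4+4K)W_i}M<\sum_{h=i}^kW_h\le D,$$

contradicting (19). This completes the induction.

Let $I=\{i:z_{2i}>0\}$, and define $E_0$ in the same way, using all levels. The two inequalities (19) give

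$$0\le\frac{W_1}2E_0\le(t-s(I))W_0^2\le E_0W_0.$$

Since $W_1>2W_0$, we conclude that $E_0=0$ and $s(I)=t$. □

Both reductions use large numbers, and this is unavoidable unless P = NP. When the data of $Y$ and the fixed values are integers, the polytopes in the proof of Lemma 1 have integer vertices. Dynamic programming over the total output then gives the exact coefficients in pseudo-polynomial time.

## 7 Further Research

Theorem 2 does not cover simultaneous lifting, or procedures that deliberately choose a weaker coefficient at an early step. It would be useful to find an explicit family of this kind whose gap on $\rho$-sets is $1+o(\rho)$ as $\rho\to0$. The first family of instances in that theorem is a natural test case.

We have shown that no choice of fixed values improves the worst case, but we have not characterized the values from which lifting is possible. We also do not know the exact gap of (12), or whether adding the cover inequalities (5) to it gives gap 2 for every bounded semi-continuous knapsack set.
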